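# OPTIMAL INTEGER COVERS AND LINEAR RELAXATIONS OF POLYNOMIAL SIZE: A NEARLY LINEAR BOUND ON THEIR RATIO

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas [1] showed that an optimal integer cover with $n$ variables can cost about $n/4$ times as much as an optimal fractional one. We show that no linear program of polynomial size improves the exponent, if it has to serve all nonnegative cost vectors. For every $\varepsilon>0$ and all large $n$, there is an $m\times n$ 0-1 matrix for which every such relaxation, with arbitrary additional variables, has ratio at least $n^{1-\varepsilon}$. No complexity hypothesis is used. In contrast, every 0-1 matrix has a semidefinite relaxation of size polynomial in $m$ and $n$ with ratio $O(n^{2/3}\ln^{4/3}n)$.

---

Let $A$ be an $m\times n$ 0-1 matrix without zero rows, let $e$ be a vector of ones, and let $c\ge0$. We consider the set covering problem

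$$(C)\qquad z_C=\min\{cx\mid Ax\ge e,\ x\text{ binary}\},$$

whose feasible points are called covers, and its fractional version

$$(F)\qquad z_F=\min\{cx\mid Ax\ge e,\ x\ge0\}.$$

More generally, a *linear relaxation* is a system of linear equations and inequalities, in $x$ and any number of further variables, whose projection $P$ on the $x$-space contains every cover. It may depend on $A$ in any way, but not on $c$. Its *size* is its number of inequalities. With $z_P=\inf\{cx\mid x\in P\}$, its *ratio* is the least $\rho$ such that $z_C\le\rho z_P$ for all $c\ge0$. Semidefinite relaxations are defined likewise, the size being the total order of the matrices required to be positive semidefinite.

The ratio of (F) is at most $1+\ln m$ (Chvátal [8]). For unit costs, Balas [1] found the exact maximum of $z_C/z_F$ over all matrices with $n$ columns, namely

$$\frac1n\left\lfloor\frac{n+1}2\right\rfloor\left\lceil\frac{n+1}2\right\rceil .\tag{1}$$

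His extremal matrix has exponentially many rows, but its covers are described by a single cardinality constraint and the bounds on the variables. One may therefore ask whether a ratio of order $n$ is a defect of (F) alone, which a better formulation of comparable size would remove.

There is some evidence that it would. Cygan, Kowalik, Pilipczuk and Wykurz [9] find a cover of cost at most $rz_C$ in time $2^{n/r}(mn)^{O(1)}$. Together with the greedy heuristic, this gives an $O(\sqrt n)$-approximation in polynomial time. (Approximation in terms of $n$ was studied by Nelson [19].) On the polyhedral side, the relaxations of Bienstock and Zuckerberg [5] and of Fiorini, Huynh and Weltge [11] enforce all valid inequalities of pitch at most $k$. In the form given in [11] they have size $(mn)^{O(k)}$. Their ratio is $O(n/k)$, which for polynomial size gains only a constant factor.

Lower bounds are known for lift-and-project hierarchies (Chlamtáč, Friggstad and Georgiou [7]) and for general linear relaxations of vertex cover problems (Bazzi, Fiorini, Pokutta and Svensson [2]). They concern matrices with polynomially many rows, for which (F) already has logarithmic ratio.

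Here we prove that the exponent in (1) is the right one for linear relaxations of polynomial size. For every $\varepsilon>0$ there is a $\gamma>0$ such that, for all large $n$, some matrix has no linear relaxation of size $(mn)^{n^\gamma}$ and ratio below $n^{1-\varepsilon}$ (Theorem 2). We then show that every matrix has a semidefinite relaxation of polynomial size and ratio $O(n^{2/3}\ln^{4/3}n)$, and that on the matrices of Theorem 2 this ratio is $O(n^{2\varepsilon}\ln^4n)$ (Theorem 3).

The main step is Theorem 1. It constructs a signed measure on the solutions of a covering condition. All these solutions are large, yet the measure has a small mean and is nonnegative when only a limited number of coordinates is inspected. Lemmas 1 and 2 express the covering condition by short clauses without destroying this property. They use known devices of secure computation: private circuits [14], packed sharing with routing networks [10, 12], and instance hiding [3].

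The passage from clauses to arbitrary linear programs follows the scheme of [6, 13, 16, 20]. Exponential lower bounds for linear and semidefinite formulations have recently been obtained in [21]. We do not use them, and we claim no priority for the decomposition (Lemma 3) that serves this purpose below.

Fix an integer $a\ge2$, and let $\ell$ be a sufficiently large power of 2. Constants in $O(\cdot)$ may depend on $a$. Put

$$K=\ell^{8a^2},\quad V=K^a,\quad M=K^{a+1},\quad \eta=K^{-1/a},\quad r_0=a^2+a,\quad r=2r_0(a+1)+1 .$$

Take $8ar$ distinct elements of the field $\mathbb F_K$, call them *positions*, and divide them into $8a$ *groups* of $r$. For each position $i$ and each $y\in\mathbb F_K$, let the *block* $B(i,y)$ be a copy of $\mathbb F_M$. Let $\Omega$ be the disjoint union of the blocks.

A *test* is a polynomial $Q$ of degree less than $a$ over $\mathbb F_K$, and its blocks are the $B(i,Q(i))$. There are $V$ tests, and any $a$ blocks belong together to at most one of them.

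For each test and each group, choose a coset of a Reed–Solomon code of length $r$ and dimension $2r_0$ over $\mathbb F_M$. A member of this coset selects one point in each of the $r$ corresponding blocks. We call the resulting set a *word* of the test. Any $2r_0$ coordinates of a random word of a given group are independent and uniform. A set $Z\subseteq\Omega$ is *admissible* if it contains a word of every test.

<u>Theorem 1</u>. The cosets can be chosen so that every admissible set has more than $K^{a-1}$ points. Further, there is a real function $\mu$ on the subsets of $\Omega$, zero on the inadmissible ones, such that

$$\sum_Z\mu(Z)=1,\qquad \sum_Z\mu(Z)|Z|=O(K^5),\qquad \sum_Z|\mu(Z)|\le2^M,\tag{2}$$

and

$$\sum_{Z:\,Z\cap J=I}\mu(Z)\ge0\qquad\text{whenever } I\subseteq J\subseteq\Omega,\ \ |J|\le M/\eta .\tag{3}$$

<u>Proof</u>. Choose the cosets independently at random. Each has $M^{2r_0}=K^{r-1}$ members. A fixed set of $K^{a-1}\le M/K$ points therefore contains a word of a given test with probability at most $8aK^{r-1}K^{-r}\le1/2$. It is admissible with probability at most $2^{-V}$. Since $|\Omega|^{K^{a-1}}<2^V$, the first assertion follows.

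Every real function of $t\in\{0,1\}^\Omega$ is a unique multilinear polynomial. Call it *positive* if its coefficients are nonnegative. Sums, products and limits of positive functions are positive. Define

$$u_B=\frac1M\sum_{j\in B}t_j,\qquad G=\prod_B\frac1{1+\eta-u_B},$$

both of which are positive. For a test $Q$, let $s_Q$ be the average of $\prod_{j\in W}t_j$ over its words $W$. Let $w_Q$ be the average, over the groups, of the product of $u_B$ over the $r$ blocks of $Q$ in that group. With $\lambda=4\ln V$, put

$$g(s)=(e^{\lambda s}-1)\exp\frac1{V(5/4-s)},\qquad F=G^{K^3}\prod_Qg(s_Q)\,e^{-\lambda w_Q}.\tag{4}$$

We take $\mu(Z)$ to be the coefficient of $\prod_{j\in Z}t_j$ in $F/F(e)$. These coefficients sum to 1. Since $g(0)=0$, the function $F$ vanishes at every inadmissible set. Subsets of inadmissible sets are inadmissible, so by Möbius inversion $\mu$ vanishes on them too.

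The Taylor coefficients of $g$ at 0 are nonnegative, so $g(s_Q)$ is positive. The sum of the absolute values of the coefficients is submultiplicative, and for a positive function it is the value at $e$. Hence $\sum|\mu(Z)|\le e^{2\lambda V}\le2^M$.

For $s>0$ write $g(s)=e^{\lambda s+\psi(s)}$, where

$$\psi(s)=\ln(1-e^{-\lambda s})+\frac1{V(5/4-s)} .$$

On $[3/4,1]$ we have $\psi'=O(1/V)$. Let $t$ be obtained from $e$ by setting one coordinate $t_j$ to 0. Then $s_Q=w_Q\ge1-1/M$ for every $Q$, and so

$$\sum_{Z\ni j}\mu(Z)=1-\frac{F(t)}{F(e)}\le\ln\frac{F(e)}{F(t)}\le\frac{K^3}{\eta M}+O\!\left(\frac1M\right).$$

Summing over the $8arKM$ points completes the proof of (2).

To prove (3), set $t_j=1$ for all $j\notin J$. We have to show that $F$ becomes positive. Put

$$\theta_B=\frac{|J\cap B|}M,\qquad v_B=\frac1M\sum_{j\in J\cap B}t_j,\qquad \rho_B=\eta+\theta_B ,$$

so that $u_B=1-\theta_B+v_B$. Call $B$ *heavy* if $\theta_B>\eta$, and *light* otherwise. There are at most $\eta^{-2}$ heavy blocks. Hence at most $\eta^{-2a}=K^2$ tests have $a$ or more heavy blocks; call these *exceptional*.

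We shall find for each $Q$ a polynomial $p_Q(v)$ with nonnegative coefficients such that

$$g(s_Q)\,e^{-\lambda w_Q+\lambda p_Q(v)}\ \text{ is positive.}\tag{5}$$

For exceptional $Q$, take $w_Q$ itself, written as a polynomial in $v$. Then $p_Q(\rho)=(1+\eta)^r\le2$.

Now let $Q$ be any other test, and fix a group, with blocks $B_1,\dots,B_r$. Let $X$ consist of one point of $J$ from each of the blocks $B_i$, $i\in I$. The coefficient of $\prod_{j\in X}t_j$ in this group's term of $s_Q$ is the probability that a random word meets $J$ exactly in $X$. In its term of $w_Q$ it is the same probability for $r$ independent uniform points.

If $|I|>r_0$, the second probability is at most $M^{-|I|}$. If $|I|\le r_0$, expand both probabilities by inclusion and exclusion over the set $I'$ of further coordinates that fall in $J$. Terms with $|I'|\le r_0$ agree. When $|I'|>r_0$, at least $a^2$ of its blocks are light, so both terms lie between 0 and $M^{-|I|}\eta^{a^2}=M^{-|I|}/V$. The two probabilities thus differ by at most $2^rM^{-|I|}/V$.

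Accordingly, let $p_Q$ be the average over the groups of

$$\frac{2^r}V\sum_{|I|\le r_0}\prod_{i\in I}v_{B_i}+\sum_{|I|>r_0}\prod_{i\in I}v_{B_i}.$$

Then $s_Q-w_Q+p_Q(v)$ is positive. Also $p_Q(\rho)=O(1/V)$, because $\rho_B\le2$ for all blocks and $\rho_B\le2\eta$ for light ones.

It remains, for (5), to show that $e^{\psi(s_Q)}$ is positive. The constant term $\pi$ of $s_Q$ is the probability that a random word of $Q$ misses $J$, so $\pi\ge1-1/8-r\eta\ge3/4$. On the complex disk $|s-\pi|\le1/2$ we have $|\ln(1-e^{-\lambda s})|\le2/V$. The $j$-th Taylor coefficient of this logarithm at $\pi$ is therefore at most $2^{j+1}/V$ in absolute value. That of the second term of $\psi$ is

$$\frac1{V(5/4-\pi)^{j+1}}\ge\frac{2^{j+1}}V .$$

So $\psi$ has nonnegative Taylor coefficients at $\pi$. The series converges on the range $[0,1-\pi]$ of the positive function $s_Q-\pi$, and (5) follows.

Finally, put $p=\lambda K^{-3}\sum_Qp_Q$. Then $p(\rho)\le\lambda K^{-3}(2K^2+O(1))\le1/2$. By (5), $F$ is a positive function times $(Ge^{-p(v)})^{K^3}$. In multi-index notation,

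$$G=\prod_B\frac1{\rho_B-v_B}=\sum_\alpha\frac{v^\alpha}{\rho^{\alpha+e}},\qquad e^{-p(v)}=1+\sum_\beta d_\beta v^\beta,\qquad\sum_\beta|d_\beta|\rho^\beta\le e^{1/2}-1<1 .$$

The coefficient of $v^\alpha$ in the product of these absolutely convergent series is $\rho^{-\alpha-e}\big(1+\sum_{\beta\le\alpha}d_\beta\rho^\beta\big)\ge0$. Each $v^\alpha$ is positive, hence so is $Ge^{-p(v)}$. ||

We next express admissibility by clauses. A *formula* is a conjunction of clauses with at most three literals each. Its *length* is the larger of its numbers of variables and clauses.

A system of constraints on binary vectors $v$ and $v'$ *describes* a relation $R$ if its solution set projects onto $R$ in the $v$-space. A relation has *complexity* at most $N$ if a formula of length at most $N$ describes it. A nondeterministic circuit with $N$ gates and inputs gives complexity $O(N)$.

A description is $\Lambda$*-private*, where $\Lambda\ge1$, if each $v\in R$ can be extended to a random solution $(v,v')$ with the following property. For every set $Y$ of variables there is a set $J$ of at most $\Lambda|Y|$ coordinates of $v$ such that the distribution of the variables in $Y$ depends on $v$ only through $v|_J$.

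Suppose that each constraint of a system is replaced by a $\Lambda'$-private description, with new variables and independent random choices. Then the conditional distribution of any $t$ variables depends on at most $\Lambda't$ variables of the old system. In particular, privacy factors multiply under such substitution.

<u>Lemma 1</u>. For every $\kappa>0$ there is a constant $C$ such that every relation of complexity $N$ has a $CN^\kappa$-private description by a formula of length at most $CN^{1+\kappa}$.

<u>Proof</u>. The case $\kappa=1$ is trivial. Fix a power of two $u\ge2$. For large $N$ we give an $N^{3/u}$-private description by at most $N^{1/2+1/u}$ constraints, each of complexity at most $N^{1/2+1/u}$. Applying the assertion for $\kappa\le1$ to these constraints gives the assertion for $\kappa/2+4/u$. As $u$ is arbitrary, iteration proves the lemma. Constants below may depend on $u$.

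By introducing copies, we may assume that each variable of the given formula occurs a bounded number of times. Let $p$ be the least power of two for which $h=(p/2u)^u$ is an integer with $h^2$ at least the length of the formula. Thus $h=O(\sqrt N)$ and $p=\Theta(N^{1/2u})$.

Let $\mathbb F$ be the field with $p^u\ge16h$ elements. Let $H$ be an additive subgroup of order $h$, and $E=\mathbb F\setminus H$. Give the set $H'=\{0,\dots,p/2u-1\}^u$ the structure of an elementary abelian 2-group. An *array* is a function from $H\times H'$ to $\mathbb F$.

Store $v$, padded with zeros, in an array $f^1$, and store all variables in a second array. Three further arrays list, for each clause, the values of its variables. Filling them requires a bounded number of partial permutations. By Beneš's theorem [4], every permutation of $H\times H'$ is carried out by $O(\log N)$ steps of the form

$$f'(x)=f(x)+\chi(x)\big(f(x)+f(x+\sigma)\big),$$

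with a fixed 0-1 array $\chi$ and a fixed translation $\sigma$. We add equations saying that the variables are binary, that designated entries of two arrays agree, and that the clauses hold.

This describes the relation by $O(\log N)$ equations in $O(\log N)$ arrays. Each equation requires that a polynomial of degree at most 4, in a bounded number of translated unknown arrays and fixed arrays, vanish on $H\times H'$. For each $v$ in the relation, fix one solution.

For each unknown array $f$ and each $y\in H'$, choose a uniformly random polynomial $f_y$ of degree less than $2h$ that agrees with $f(\cdot,y)$ on $H$. Interpolate the fixed arrays with degree less than $h$. Substitution in an equation gives, for each $y$, a polynomial $g_y$ of degree less than $8h$ that vanishes on $H$.

We thus have $O(\log N)$ *families* $(f_y)$ or $(g_y)$. Each lies in one of the two linear spaces of polynomials just named. The *domain* of a family is $E$, except that the domain of $(f^1_y)$ is $\mathbb F$. In every case, a member of the space can take arbitrary values at any $2h$ points of the domain.

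For each family, say $(f_y)$, choose polynomials $k_j$, $j\in\mathbb F_p^u$, in its space, uniformly subject to

$$f_y=\sum_jj^y\,k_j\qquad(y\in H'),\tag{6}$$

where $j^y=j_1^{y_1}\cdots j_u^{y_u}$. This is possible because the functions $j\mapsto j^y$ are linearly independent. The new variables are the bits of the values $k_j(x)$, for $x$ in the domain. There are three kinds of constraints.

- For each family and each $j$, the values $k_j(x)$ come from a member of the proper space.
- For each $x\in E$, the values computed by (6) satisfy the identities defining the $g_y$ at the point $x$.
- For each $x\in H$, the values $f^1_y(x)$ computed by (6) are the corresponding entries of $v$.

Since $|E|\ge8h$, any solution satisfies the identities as polynomials, and restriction to $H$ solves the equations. So this is a description. It has $O(h\log N)$ constraints. Each has complexity $hp\log^{O(1)}N$, by fast polynomial evaluation and by computing (6) one coordinate of $j$ at a time.

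Next we prove privacy. Inspected coordinates of $v$ are put into $J$. The other inspected variables lie at a set $Y$ of $t$ pairs $(j,x)$, and we allow all families to be inspected at these pairs. If $t\ge h^2/p^4$, take all of $v$ for $J$.

Otherwise call $j$ or $x$ *crowded* if it occurs in more than $h/p^2$ pairs. There are at most $tp^2/h<h/p^2$ crowded elements of each kind. Let $X$ be the set of crowded points $x$.

We claim that, given a family, the distribution of the $k_j(x)$ on $Y$ depends only on the values of the family on $X$. (Points outside its domain are ignored.) By linearity, it suffices to show that for a family vanishing on $X$, system (6) has a solution vanishing on $Y$.

Start with a solution whose members vanish on $X$, for instance one made of linear combinations of the $f_y$. Each monomial $j^y$ has degree less than $p-1$, so it sums to zero over every line of $\mathbb F_p^u$. We may therefore subtract the same polynomial from all $k_j$ on a line. Through each $j$ pass at least $h/p$ otherwise disjoint lines, so one of them avoids any given $2h/p^2$ other indices.

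First, for each crowded $j$, subtract $k_j$ along a line through $j$ with no other crowded index. Then consider each remaining pair $(j,x)\in Y$, in which neither element is crowded. Choose a line through $j$ with no crowded index and no other $j'$ such that $(j',x)\in Y$. The indices on this line occur in at most $h/p$ pairs. Subtract along it a polynomial that equals $k_j(x)$ at $x$, and vanishes on $X$ and at all other points occurring in those pairs. This clears $(j,x)$ and changes nothing else on $Y$. The claim follows.

The values of all families on $X$ are determined by the entries $f^1(x,y)$ with $x\in X\cap H$, and by the values of the $f_y$ on $O(\log N)$ translates of $X\cap E$ by elements of $H$. These translates contain at most $h$ points, all in $E$. So the latter values are uniform and independent, whatever $v$ may be. The former involve at most $h|X|\le tp^2$ coordinates of $v$. The description is therefore $p^4$-private. ||

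We identify $Z\subseteq\Omega$ with its incidence vector, and put $D=\ell^6M$.

<u>Lemma 2</u>. There is a formula $\Phi$, in $Z$ and further variables, of length $O(\ell^5K^4M)$, with the following properties.

(i) For each test $Q$, some subformula $\Phi_Q$ of length $O(\ell^5M)$ implies that $Z$ contains a word of $Q$.

(ii) Every admissible $Z$ extends to a random solution of $\Phi$ in such a way that, for every set $Y$ of at most $D$ variables, there is a set $J\subseteq\Omega$ with $|J|\le M/\eta$ such that the distribution on $Y$ depends only on $Z\cap J$.

<u>Proof</u>. Write $M=\ell^\nu$; the exponent $\nu$ depends only on $a$. Take a field $\mathbb F$ of characteristic 2 with $a\nu\ell+a+2\le|\mathbb F|=O(\ell)$, and an additive subgroup $H$ of order $\ell$. Identify each block with $H^\nu$ by a fixed $\mathbb F_2$-linear bijection. Let $\hat Z_B$ be the polynomial, of degree less than $\ell$ in each of $\nu$ variables, that agrees on $H^\nu$ with the incidence vector of $Z\cap B$.

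We first treat one test $Q$, and write $B_i=B(i,Q(i))$. Given an admissible $Z$, select the first word of $Q$ contained in $Z$, and a fixed word in each of the other groups. For each position $i$, choose uniformly random polynomial maps $\alpha_i:\mathbb F\to\mathbb F^\nu$ and $\beta_i:\mathbb F\to\mathbb F$ of degree at most $a$, subject to two requirements. The point $\alpha_i(0)$ is the one selected in $B_i$. The value $\beta_i(0)$ is 1 in the group of the word selected inside $Z$, and 0 in the other groups. Put

$$\omega_i(s)=\beta_i(s)\big(1+\hat Z_{B_i}(\alpha_i(s))\big).\tag{7}$$

The *members* of $Q$ are the $O(\ell)$ pairs $(i,s)$ with $s\in\mathbb F\setminus\{0\}$. The *data* of $(i,s)$ are $d_{i,s}=(\alpha_i(s),\beta_i(s),\omega_i(s))$. They satisfy the following conditions.

- They are values of polynomials of degrees at most $a$, $a$ and $|\mathbb F|-2$, respectively.
- The points $\alpha_i(0)$ lie in $H^\nu$ and form a word in each group.
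- The value $\beta_i(0)$ is constant on each group, and the $8a$ constants sum to 1.
- $\omega_i(0)=0$ for all $i$.

Conversely, suppose these conditions hold, and (7) holds for all $s\ne0$. By the degree bounds, (7) also holds at $s=0$. In a group with $\beta_i(0)\ne0$ we then get a word contained in $Z$.

The listed conditions are affine over $\mathbb F_2$. They can be written as $\sum_bL_b(d_b)=0$, where $b$ runs over the members and each $L_b$ is an affine map into a binary space of dimension $O(\ell\log\ell)$. This equation holds if and only if there are vectors $f_{bb'}=f_{b'b}$, one for each pair of members, such that

$$\sum_{b'\ne b}f_{bb'}=L_b(d_b)\qquad\text{for all }b.\tag{8}$$

Choose such vectors uniformly at random. The *record* of $b$ consists of $d_b$ and its vectors $f_{bb'}$.

For a proper subset of the members, every solution of their own equations (8) extends to the remaining members, always in the same number of ways. Hence the distribution of their records depends only on that of their own data. The random choices for different tests are made independently.

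Embed $\mathbb F$ in $\mathbb F_K$ as a set. Store the record of the member $(i,s)$ of $Q$ in a *register* named $(i,Q(i),s,Q(s))$, which we regard as attached to the block $B_i$. There are $O(\ell K^2)$ registers. Each holds $O(V\ell^2\log\ell)\le M$ bits.

Encode these bits as the values at $M$ fixed points of a random polynomial of degree less than $2M$ over $\mathbb F_{4M}$. The variables of the register are the bits of its values at $2M$ other points. They determine the contents, while any $M$ of them are uniformly distributed.

For each register, one constraint reads the register and $Z$ on the attached block, and checks (7) and (8) for all its records. For each pair of registers, one constraint checks that their copies of the vectors $f_{bb'}$ agree.

All these constraints have complexity at most $\ell^2M$. Indeed, decoding takes $M\log^{O(1)}M$ gates. The table of $\hat Z_B$ has $O(M)$ entries and is computed by $O(\ell M)$ field operations. All references to the table are answered together by a sorting network.

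By Lemma 1, we may replace each constraint by an $\ell$-private description of length at most $\ell^3M$. This is $\Phi$. For $\Phi_Q$ take the descriptions of the $O(\ell^2)$ constraints that involve only registers holding members of $Q$. This proves (i).

For (ii), any $D$ variables are accounted for by at most $\ell^7M$ register variables and coordinates of $Z$. Call a register *exposed* if more than $M$ of its variables are among these. At most $\ell^7$ registers are exposed, and the others reveal only independent uniform bits.

Call a test exposed if it has members with $a$ different values of $s$ in exposed registers. Since $a$ pairs $(s,Q(s))$ determine $Q$, at most $\ell^{7a}$ tests are exposed. Let $J$ consist of the coordinates of $Z$ just mentioned, the blocks attached to exposed registers, and the blocks of exposed tests. Then

$$|J|=O(\ell^{7a}M)\le\ell^{8a}M=M/\eta .$$

The distribution of the records of an exposed test depends only on $Z\cap J$. For any other test, the members in exposed registers form a proper subset. Their values $\alpha_i(s)$ and $\beta_i(s)$ are uniform and independent, and their values $\omega_i(s)$ are then determined by $Z\cap J$. This proves (ii). ||

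For a conjunction $U$ of literals, viewed as a 0-1 function, let $|U|$ be its number of literals. Write $[b]=\{1,\dots,b\}$.

<u>Lemma 3</u>. Let $b$ be even and $f:[b]^N\to[0,1]$. Let $y_1,\dots,y_N:[b]\to\{0,1\}$ be independent random functions, each uniform among those taking both values equally often. For $z\in\{0,1\}^N$, let $f_y(z)$ be the average of $f(w)$ over all $w$ with $y_i(w_i)=z_i$ for every $i$. Then $f_y=\sum_U\gamma_UU$, with coefficients $\gamma_U\ge0$ depending on $y$, such that

$$\mathbb E\sum_U2^{|U|}\gamma_U\le\exp\big(8N/\sqrt{b-1}\,\big).$$

<u>Proof</u>. Let $\|f\|$ be the root mean square of $f$. We prove the bound $(1+8/\sqrt{b-1})^N\|f\|$ for all $f\ge0$, by induction on $N$. The case $N=0$ is clear.

Let $f^0$ and $f^1$ be obtained by averaging over $w_1\in y_1^{-1}(0)$ and $w_1\in y_1^{-1}(1)$, and let $f^*=\min(f^0,f^1)$. With $y'=(y_2,\dots,y_N)$,

$$f_y=f^*_{y'}+(1-z_1)\,(f^0-f^*)_{y'}+z_1\,(f^1-f^*)_{y'} .$$

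Here $\|f^*\|\le\|(f^0+f^1)/2\|\le\|f\|$, and both differences lie between 0 and $|f^0-f^1|$. The signs $(-1)^{y_1(w_1)}$ have pairwise correlation $-1/(b-1)$, whence $\mathbb E\|f^0-f^1\|^2\le4\|f\|^2/(b-1)$. Apply the induction hypothesis to the three nonnegative functions. The last two acquire one more literal, and hence a factor 2. ||

<u>Theorem 2</u>. For every $\varepsilon>0$ there is a $\gamma>0$ with the following property. For all sufficiently large $n$ there is a 0-1 matrix $A$, with $n$ columns and some number $m$ of rows, such that every linear relaxation of size at most $(mn)^{n^\gamma}$ has ratio at least $n^{1-\varepsilon}$.

<u>Proof</u>. Choose $a$ with $(a-7)/(a+37)>1-\varepsilon$. Given $n$, take the largest power of two $\ell$ with $K^{a+37}\le n$. Then $n=O(K^{a+37})$.

Add to $\Phi$ the unit clauses $\neg Z_j$, $j\in\Omega$. Give these clauses weight 1, and give the clauses of $\Phi$ weight $K^{a-1}$. The numbers of variables and of clauses are at most $K^5M$. Let $N$ be the number of variables. For an assignment $z$, let $\phi(z)$ be the total weight of the violated clauses. Put $b=576K^{10}+2$.

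The matrix has a column $(C,w)$ for each clause $C$ and each map $w$ from the variables of $C$ to $[b]$. This gives $O(K^{a+36})$ columns. We add zero columns, of cost 0, to make $n$.

Let $Q$ be a test, and let $R$ be a set of points in its blocks that meets all its words. By Lemma 2(i), the clauses of $\Phi_Q$ and the clauses $\neg Z_j$, $j\in R$, form an unsatisfiable set. For each such set, and each map $w$ from its variables to $[b]$, the matrix has a row with ones in the columns $(C,w|_C)$, where $C$ runs over the set. Thus

$$\ln(mn)=O(\ell^5M\ln\ell).\tag{11}$$

For $w\in[b]^N$, let $c^w$ give to the column $(C,w|_C)$ the weight of $C$, and to all other columns the cost 0. We claim that $z_C\ge K^{a-1}$ for this cost vector.

Indeed, a cheaper set of columns contains no column $(C,w|_C)$ with $C$ in $\Phi$. The unit clauses for which it pays form a set $X\subseteq\Omega$ with $|X|<K^{a-1}$. By Theorem 1, $X$ contains no word of some test $Q$. Let $R$ be the complement of $X$ in the blocks of $Q$. The row given by $Q$, $R$ and $w$ is then uncovered.

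For $y=(y_1,\dots,y_N)$ as in Lemma 3, let $x^y$ select the columns $(C,w)$ for which the values $y_i(w_i)$ violate $C$. Every row comes from an unsatisfiable set, so $x^y$ is a cover. Moreover,

$$c^wx^y=\phi\big(y_1(w_1),\dots,y_N(w_N)\big).$$

Suppose now that a linear relaxation of size $\xi$ has ratio at most $K^{a-7}$. Then $z_P\ge K^6$ for every $c^w$. By linear programming duality,

$$c^wx^y-K^6=\sum_{i=0}^{\xi}f^i(w)\,h^i(y),\qquad f^i,h^i\ge0 .$$

Here $f^1,\dots,f^\xi$ are dual multipliers, $h^1,\dots,h^\xi$ are the slacks at a fixed feasible point above $x^y$, and $h^0=1$. Discard the terms that vanish identically, and rescale the others so that $\max f^i=1$. Then $h^i\le\max\phi\le K^{a+4}M$. Averaging over $w$ as in Lemma 3 gives, for all $y$ and $z$,

$$\phi(z)-K^6=\sum_ih^i(y)\,f^i_y(z).\tag{12}$$

Define a linear functional $\mathcal E$ on the functions of $z$ as follows. For each admissible $Z$, take the expectation under the random solution of Lemma 2(ii). Then sum these expectations with the weights $\mu(Z)$.

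By (2), $\mathcal E1=1$ and $\mathcal E\phi=O(K^5)$, since only unit clauses are ever violated. Also by (2), $\mathcal EU\ge-2^M$ for every conjunction $U$. If $|U|\le D$, the expectation of $U$ given $Z$ is a nonnegative function of $Z\cap J$, with $|J|\le M/\eta$. So (3) gives $\mathcal EU\ge0$.

Since $8N/\sqrt{b-1}\le D/3$, Lemma 3 shows that the coefficients of the conjunctions with more than $D$ literals in $f^i_y$ have expected sum at most $2^{-D}e^{D/3}\le2^{-D/2}$. Apply $\mathcal E$ to (12) and average over $y$. We obtain

$$-1\ \ge\ \mathcal E\phi-K^6\ \ge\ -(\xi+1)\,K^{a+4}M\,2^{M-D/2}.$$

Therefore $\xi\ge2^{D/3}$. By (11), this exceeds $(mn)^{\sqrt\ell}$. Finally, $\sqrt\ell\ge n^\gamma$ for some $\gamma=\gamma(a)>0$, and $K^{a-7}\ge n^{1-\varepsilon}$. ||

We end by setting this result against what semidefinite relaxations achieve. We use the hierarchy of Lasserre [18].

Polynomials are reduced by $x_j^2=x_j$, rows are identified with their supports, and we write $x(S)=\sum_{j\in S}x_j$ and $x_I=\prod_{j\in I}x_j$. Level $d$ consists of the linear functionals $L$ on polynomials of degree at most $2d+1$ such that

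$$L(1)=1,\qquad L(q^2)\ge0,\qquad L\big(q^2(x(R)-1)\big)\ge0$$

for all rows $R$ and all $q$ of degree at most $d$. The point $(L(x_j))_j$ is its projection, and its size is at most $(m+1)(n+1)^d$.

Square-root savings from approximating polynomials were used in related settings by Kaniewski, Lee and de Wolf [15], and by Kurpisz, Potechin and Wirth [17], who treat Balas's matrix with covering number 2.

<u>Theorem 3</u>. Let $m,n\ge2$ and $1\le k\le n$. For every $m\times n$ matrix, some level $d=O(\sqrt{nk}\,\ln n)$ has ratio at most $19n/k$. Consequently, every such matrix has a semidefinite relaxation of size $(mn)^{O(1)}$ and ratio

$$O\!\left(\min\left\{\ln m,\ 1+\frac{n^2\ln^4n}{\ln^2m}\right\}\right)=O(n^{2/3}\ln^{4/3}n).\tag{13}$$

All constants here are absolute.

<u>Proof</u>. Let $h=\lceil2\sqrt{n/k}\,\rceil$ and $s=n\sin^2\theta$. The function

$$\varphi_0(s)=\left(\frac{\sin h\theta}{h\sin\theta}\right)^2=\frac1{h^2}\sum_{i,j=1}^h\cos2(i-j)\theta$$

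is a polynomial in $s$ of degree less than $h$. It takes values in $[0,1]$ on $[0,n]$, and is at most $1/4$ on $[k,n]$. From $|\sin j\theta|\le j|\sin\theta|$ we get $1-\varphi_0(s)\le h^2s/3n\le3s/k$.

Let $\varphi(s)$ be the probability of more than $u/2$ successes in $u$ independent trials, each with success probability $\varphi_0(s)$. By the inequalities of Markov and Hoeffding,

$$0\le\varphi\le1,\quad 1-\varphi(s)\le6s/k\ \text{ on }[0,n];\qquad\varphi\le e^{-u/8}\ \text{ on }[k,n].\tag{14}$$

We take $u$ to be a sufficiently large multiple of $k\lceil\ln n\rceil$.

Both $x(S)$ and $|S|-x(S)$ are sums of squares. By the Markov–Lukács theorem, any polynomial that is nonnegative on $[0,|S|]$ therefore becomes a sum of squares of comparable degree when evaluated at $x(S)$. All the sums of squares used below have degree $O(uh+k)=O(\sqrt{nk}\ln n)$.

We may assume $z_C=1$. Let $S=\{j\mid c_j>1/2n\}$. Put $c'_j=\min(c_j,1)$ on $S$ and $c'_j=0$ elsewhere. Call $I\subseteq S$ *small* if $|I|<k$.

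For a small $I$ with $c'(I)\ge1/2$, put $q_I=c'(I)-1/2$. For any other small $I$, the set consisting of $I$ and all columns outside $S$ costs less than 1, so some row $R$ lies in $S\setminus I$. In that case put $q_I=c'(I)+(x(R)-1)/2$. Define

$$\delta_I=\sum_{I'\supseteq I,\ I'\text{ small}}(-1)^{|I'\setminus I|}x_{I'},\qquad f=c'x-\tfrac12-\sum_{I\text{ small}}\delta_I^2\,q_I .$$

On the incidence vectors of small sets, $\delta_I$ is the indicator of $I$, and so $f$ vanishes there. Hence every monomial $x_I$ of $f$ has $I\subseteq S$ and $k\le|I|\le2k$. The absolute values of the coefficients sum to $n^{O(k)}$.

Write $\varphi$ for $\varphi(x(S))$. For each of these monomials, $x_I\varphi=x_I\,\varphi(|I|+x(S\setminus I))$, and (14) gives

$$0\le L(x_I\varphi)\le e^{-u/8}L(x_I)\le e^{-u/8}.$$

Thus $|L(\varphi f)|\le1/8$, by the choice of $u$. Also $L(\varphi\,\delta_I^2q_I)\ge0$ for every small $I$. Using (14) again,

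$$L(cx)\ge L(\varphi\,c'x)\ge\frac{L(\varphi)}2-\frac18\ge\frac38-\frac3kL(x(S))\ge\frac38-\frac{6n}kL(cx).$$

It follows that $L(cx)\ge3k/56n\ge k/19n$.

For (13), take $k=\min\{n,\lfloor\ln^2m/(n\ln^4n)\rfloor\}$. If $k\ge1$, the resulting level has size $m^{O(1)}$. It implies the constraints of (F), so its ratio is also at most $1+\ln m$. If $k=0$, use (F) itself, whose ratio is at most $\min\{n,1+\ln m\}$. ||

Theorem 2 applies in particular to (F), so its matrices satisfy $1+\ln m\ge n^{1-\varepsilon}$. On these matrices, (13) gives a semidefinite relaxation of polynomial size with ratio $O(n^{2\varepsilon}\ln^4n)$, while every linear relaxation of polynomial size has ratio at least $n^{1-\varepsilon}$.

In the worst case over all matrices with $n$ columns, the best ratio of polynomial-size linear relaxations thus has exponent exactly 1, as in (1). The exponent is at most $2/3$ for semidefinite relaxations, and at most $1/2$ for algorithms that see the cost vector. We do not know whether $n^{1-\varepsilon}$ can be replaced by a constant multiple of $n$, or whether $2/3$ can be lowered.
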